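# Adaptive Importance Sampling via Envelope Growth: A Sharp Criterion for Finite-Dimensional Proposal Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an adaptive importance sampler can match the mean-squared-error (MSE) of the best proposal in a known family, leading constant included. Only the comparator has to be well behaved: its weights obey a known $L^p$ bound for some $2<p\le\infty$. Let $\Gamma_n$ be the supremum of the integral of a pointwise maximum of $n$ proposals. For every separable family of finite VC-type dimension on a non-atomic space, we prove that uniformly sublinear MSE-regret is achievable *if and only if* $\Gamma_n=o(n^{(p-2)/(2p-2)})$. For bounded weights the exponent is $1/2$. We also determine the worst-case regret, up to universal constants, over families of dimension at most $d\ge2$ with $\Gamma_n\le\Gamma$, for large $\Gamma$ and $n\ge d\Gamma$. For mixtures of $2\le K\le n$ proposals, bounded comparator weights and large $n$, the worst-case regret has order $K\sqrt n+K^2$. The lower bounds hold for all randomized procedures.

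## 1 Introduction

The accuracy of importance sampling depends on its proposal, and a good proposal is rarely known in advance. It is therefore common to specify a family of proposals and let the sampler choose among them as it runs. Most members of a rich family will be poor. Worse, a poor proposal can look excellent, because it seldom visits the region where its weights are large.

Neufeld, György, Schuurmans and Szepesvári (2014) measured the cost of such a choice by the *MSE-regret*: $n^2$ times the excess MSE over the best estimator after $n$ evaluations. They controlled it for finitely many estimators through a reduction to bandits. They left open how to handle infinite families, and how to use the information that one importance sampler gives about the others. In this paper we address both questions, with a moment assumption on the comparator alone.

The first contribution is a necessary and sufficient condition for sublinear regret. It is stated in terms of the *envelope growth* of the family $\mathcal Q$,
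$$
\Gamma_n=\sup_{q_1,\dots,q_n\in\mathcal Q}\int\max_{i\le n}q_i .
$$
Suppose that $\mathcal Q$ is separable and has finite dimension $d$, as defined in Section 3, and that the comparator's weights obey a known $L^p$ bound with $p>2$. Then sublinear regret is possible exactly when $\Gamma_n=o(n^{(p-2)/(2p-2)})$. Behind this criterion is a finite-sample bound with no logarithmic factors. For bounded weights it has order
$$
(d\,\Gamma_n^2\,n^2)^{1/3}+d\,\Gamma_n^2 .
$$
For every $p>2$, the bound is optimal in the worst case over families when $d\ge2$, the bound on $\Gamma_n$ is large, and $n$ is at least $d$ times that bound.

The second contribution concerns $K\le n$ proposals. We give an unbiased procedure with regret $O(K\sqrt n+K^2)$ against every mixture whose weights obey a known bound. For $K\ge2$ and large $n$, this is optimal in the worst case, even against single proposals.

The closest guarantees rest on different assumptions. Douc et al. (2007) and Portier and Delyon (2018) prove asymptotic optimality for a fixed integrand. Ryu and Boyd (2014) obtain regret $O(\sqrt n)$ for exponential families with a compact convex parameter set, provided that *every* member has weights with a finite fourth moment. Borsos et al. (2019) obtain $\tilde O(n^{4/5})$ for finite mixtures, with adversarial integrands bounded relative to a known uniform component. On the side of lower bounds, Chatterjee and Diaconis (2018) find the sample size needed by one fixed proposal, and Heinrich (2024) finds the order of the adaptive error on mixed-norm classes. Carpentier and Munos (2012) find the exponent $2/3$, in our normalization, for the pseudo-regret of stratified sampling. We know of no earlier necessary and sufficient condition on the proposal family.

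## 2 Background on Adaptive Importance Sampling

Let $\mathcal X$ be a standard Borel space with a non-atomic $\sigma$-finite measure, against which all integrals are taken. The goal is to estimate $\mu=\int f$. If $f$ vanishes wherever the density $q$ does and $X\sim q$, then the weight $f(X)/q(X)$ has mean $\mu$ and variance
$$
V(f,q)=\int f^2/q-\mu^2 .
$$
Suppose $X_t$ is drawn from such a density $r_t$, chosen from the past, and $\hat\mu_n$ is the average weight. The centered weights are martingale differences, so
$$
n^2\Big(\mathbb E(\hat\mu_n-\mu)^2-\frac{V(f,q)}n\Big)=\sum_{t=1}^n\mathbb E\Big[\int\frac{f^2}{r_t}-\int\frac{f^2}{q}\Big].\tag{1}
$$
This is the regret identity of Neufeld et al. (2014). For $K$ proposals with bounded weights, their bandit strategies give regret $\tilde O(\sqrt{Kn})$.

If $|f|\le q_k$ for *all* $k$, side observations make the problem easy. Give the prediction $y\ge|f(X_t)|$ the loss $f(X_t)^2/(r_t(X_t)y)$, and let expert $k$ predict $q_k(X_t)$. This loss is $2$-exp-concave, because $e^{-a/y}$ is concave for $y\ge a/2$. Exponential weighting therefore bounds (1) by $\frac12\log K$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3; Borsos et al., 2019, also use exp-concavity). The difficulty thus lies in not knowing which proposals are safe.

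We use two standard facts about a class $\mathcal S$ of sets with VC dimension at most $d\ge1$ (see Vershynin, 2018, Section 8.3). It has at most $(e(1+m/d))^d$ traces on $m$ points. Also, for independent random signs $\sigma_t$,
$$
\mathbb E\sup_{S\in\mathcal S}\Big|\sum_{t\le m}\sigma_t\,\mathbb I\{x_t\in S\}\Big|\le C\sqrt{dm}.\tag{2}
$$
Throughout, $c$ and $C$ are positive universal constants that may change between lines. They do not depend on $p$.

## 3 Competing with a Family of Proposals

Let $\mathcal Q$ be a known family of probability densities. A *procedure* $\mathcal A$ chooses $n$ points sequentially, using a random seed and the values of $f$ seen so far, and then returns an estimate. We place no restriction on the points or on the estimate, which may be biased. Write $L_n(\mathcal A,f)$ for the MSE.

Fix $p\in(2,\infty]$ and put
$$
\kappa=1-2/p\in(0,1].
$$
A pair $(f,q)$ with $q\in\mathcal Q$ is *admissible* if $f$ vanishes wherever $q$ does and $\|f/q\|_{L^p(q)}\le1$. A known bound $B$ in place of $1$ multiplies all regrets by $B^2$. The other members of $\mathcal Q$ may have infinite variance or miss part of the support of $f$. The minimax MSE-regret is
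$$
R_n(\mathcal Q)=\inf_{\mathcal A}\ \sup_{(f,q)\text{ admissible}}n^2\Big(L_n(\mathcal A,f)-\frac{V(f,q)}n\Big).
$$
Thus $R_n(\mathcal Q)=o(n)$ means that $nL_n\le V(f,q)+o(1)$ can be achieved uniformly over admissible pairs.

Besides $\Gamma_n\in[1,n]$, we need one more quantity. The *dimension* of $\mathcal Q$ is the VC dimension of the sets
$$
\{(x,y)\in\mathcal X\times(0,\infty):y>b\,q(x)\},\qquad b>0,\ q\in\mathcal Q .
$$
By the usual bound for linear classes, it is at most $K$ for mixtures of $K$ fixed densities. Taking logarithms shows that it is at most $m+1$ for an $m$-parameter exponential family.

## 4 Families of Finite Dimension

This section uses one structural assumption. Its second part serves only to ensure measurability.

**Assumption 4.1.** The family $\mathcal Q$ has finite dimension $d$. It is also *separable*: each member is a pointwise limit of a sequence from a fixed countable subfamily $\mathcal Q_0$.

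**Theorem 1 (Characterization).** *Let Assumption 4.1 hold and let $2<p\le\infty$. Then*
$$
R_n(\mathcal Q)=o(n)\quad\Longleftrightarrow\quad\Gamma_n=o\big(n^{\kappa/(1+\kappa)}\big).
$$

The theorem follows from two finite-sample results. To state them, define
$$
h=\Gamma\,(d\Gamma/n)^{\kappa},\qquad \Psi(n,d,\Gamma)=n\big(h^{1/(2+\kappa)}+h\big).
$$

**Theorem 2 (MSE-Regret Lower Bounds).** *Let $2<p\le\infty$.*

*(a) Every family with $\Gamma_n\ge24$ satisfies $R_n(\mathcal Q)\ge n\Gamma_n(\Gamma_n/n)^\kappa/144$.*

*(b) If $d\ge2$, $\Gamma\ge1000$ and $n\ge d\Gamma$, there is a finite family on $\mathbb R$ with dimension at most $d$, $\Gamma_n\le\Gamma$ and $R_n(\mathcal Q)\ge c\,\Psi(n,d,\Gamma)$.*

*Both bounds hold even if only nonnegative integrands are allowed.*

**Theorem 3 (MSE-Regret Upper Bound).** *Let Assumption 4.1 hold and let $2<p\le\infty$. Then $R_n(\mathcal Q)\le C\,\Psi(n,d,\Gamma_n)$ for all $n$. For $n\ge8$, Algorithm 1 achieves this bound.*

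> **Algorithm 1: Two-pilot importance sampling**
>
> With $\Gamma=\Gamma_n$, set $\varepsilon=\min\{1/8,h^{1/(2+\kappa)}\}$, $N=\lceil\varepsilon n\rceil$, $\Lambda=(N/(d\Gamma))^{1/p}$, $\Lambda_0=(n/\Gamma)^{1/p}$ and $\phi(w)=w+8(w-\sqrt\Lambda)_+$.
>
> 1. Build the greedy envelope $G$ of Lemma 1, and let $\nu=G/\int G$.
> 2. For $i=1,2$, independently:
>    - Draw $N$ points from $\nu$. Discard those with $|f|>2\Lambda G$, and keep each other point with probability $|f|/(2\Lambda G)$.
>    - Let $\hat q_i$ be the first $q\in\mathcal Q_0$ that minimizes $\sum_{x\text{ kept}}\phi(|f(x)|/q(x))$ to within $\Lambda$.
> 3. Draw $n-2N$ points from $r=(1-\varepsilon)(\hat q_1+\hat q_2)/2+\varepsilon\nu$.
> 4. Return the average of $(f/r)\,\mathbb I\{|f|\le2\Lambda_0G\}$ over these points.

Both theorems are proved in Appendix A. For the lower bounds, we hide parts of the integrand in cells too numerous to search. For part (b), we also show that searching costs accuracy on the visible part, whatever estimate is returned.

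In the upper bound, $\varepsilon\nu$ is a defensive component in the sense of Hesterberg (1995). The final weights are large only where *both* pilot proposals fail. Two independent learners rarely fail at the same point, an idea we take from Aden-Ali et al. (2024). This avoids a logarithmic factor, which would leave a gap in Theorem 1.

*Proof of Theorem 1.* If $\Gamma_n=o(n^{\kappa/(1+\kappa)})$, then $h\to0$ and Theorem 3 applies. (Taking $f=0$ shows that $R_n\ge0$.) Otherwise, $\Gamma_n^{1+\kappa}n^{-\kappa}$ is bounded away from zero along a subsequence. Along it $\Gamma_n\to\infty$, so Theorem 2(a) bounds $R_n/n$ away from zero. ∎

We make three remarks. First, for bounded weights, regret at most $\delta n$ with $\delta\le1$ is reached once $n\ge Cd\,\Gamma_n^2/\delta^3$. The envelope enters squared because a part of $f$ with mass of order $\Gamma_n/n$ can go unnoticed, and this mass must be small relative to $n^{-1/2}$.

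Second, when $\Gamma_n\ge\max\{24,n^{\kappa/(1+\kappa)}\}$, Theorems 2(a) and 3 determine the regret of *each* family satisfying Assumption 4.1 within a factor $Cd^\kappa$.

Third, the condition $p>2$ is needed. The proof of Theorem 2(a) also applies at $p=2$, where it gives linear regret as soon as $\Gamma_n\ge24$.

## 5 Mixtures of Finitely Many Proposals

The hard families in Theorem 2(b) grow with $n$. For the mixtures of $K$ fixed proposals, a fully sequential procedure achieves a better rate.

**Theorem 4 (Minimax Regret for Mixtures).** *Let $p=\infty$ and $2\le K\le n$. If $\mathcal Q$ consists of all mixtures of $q_1,\dots,q_K$, then Algorithm 2 is unbiased and has regret at most $C(K\sqrt n+K^2)$ on every admissible pair. Conversely, if $n\ge10^4$, there are $K$ densities on $\mathbb R$ with*
$$
R_n(\{q_1,\dots,q_K\})\ge c\,(K\sqrt n+K^2).
$$

> **Algorithm 2: Mixture weights from clipped gains**
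>
> Let $\psi(\alpha)=\sum_k(288/\alpha_k+\sqrt n\,\alpha_k\log\alpha_k)$. For $t=1,\dots,n$:
>
> 1. Let $\alpha_t$ maximize $\langle\alpha,\sum_{s<t}z_s\rangle-\psi(\alpha)$ over the simplex.
> 2. Draw $X_t$ from $r_t=\sum_k\alpha_{t,k}q_k$.
> 3. Put $w_t=|f(X_t)|/r_t(X_t)$ and $\ell_{t,k}=q_k(X_t)/r_t(X_t)$.
> 4. Put $z_{t,k}=\ell_{t,k}\min\{w_t^2,\,144\max(1,\ell_{t,k})\}$.
>
> Return $\frac1n\sum_tf(X_t)/r_t(X_t)$.

The proof is in Appendix B. The regularizer $\sum_k1/\alpha_k$ was used by Borsos et al. (2018), and adding a barrier to the entropy follows Bubeck et al. (2018). The clipping exploits the fact that a large weight can occur only where the comparator's density is much larger than the current one.

Compared with Section 2, the theorem gives the price of not knowing which proposals are safe. The worst-case regret rises from at most $\frac12\log K$ to order $K\sqrt n+K^2$.

## 6 Examples

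### 6.1 Exponential Families and Option Pricing

Consider an exponential family whose parameter ranges over a compact subset of the interior of the natural parameter space. That subset lies in a polytope within the interior. Every member is bounded by a fixed multiple of the sum of the vertex densities, so $\Gamma_n$ is bounded. Theorem 3 gives regret $O(n^{2/(2+\kappa)})$ from a moment bound of any order $p>2$ on the comparator alone.

In their option pricing experiment, Neufeld et al. (2014) add a common drift $\theta$ to $100$ standard Gaussian variables, using $16$ values in $[0,1.5]$. The whole interval has $d\le2$ and $\Gamma_n\le1+15/\sqrt{2\pi}<7$. If the drift is unrestricted, then $\Gamma_n=n$, and by Theorem 2(a) no procedure is even uniformly consistent.

### 6.2 A Singularity at an Unknown Location

Fix $0<a<1$ and let
$$
q_\theta(x)=(1-a)(x-\theta)^{-a}\,\mathbb I\{\theta<x\le\theta+1\},\qquad\theta\in[0,1].
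$$
Approximating $\theta$ from above by rationals shows separability. The set $\{y\le bq_\theta(x)\}$ is an intersection of three half-planes in the coordinates $(x,y^{-1/a})$, so the dimension is finite.

For $\theta_1<\dots<\theta_n$, the maximum of the densities has integral $1+\sum_i(\theta_{i+1}-\theta_i)^{1-a}$. By concavity, $\Gamma_n=1+(n-1)^a$. Sublinear regret is therefore possible exactly when $a<\kappa/(1+\kappa)$. The threshold is $1/2$ for bounded weights and $1/3$ under a fourth moment bound.

## 7 Conclusion

For separable families of finite dimension, envelope growth decides whether adaptive importance sampling can match a comparator with a known moment bound. Together with the dimension, it also fixes the worst-case regret in the range of Theorem 2(b).

Several questions remain. Our procedures use the horizon and the moment bound. We count only evaluations of $f$, and Algorithm 1 need not be computationally efficient. We have not characterized families of infinite dimension, nor found the exact regret of each family below the threshold.

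## A Proofs for Section 4

Write $q(S)=\int_Sq$ and $a\wedge b=\min(a,b)$.

### A.1 The Upper Bound

We need two lemmas. The first constructs the envelope.

**Lemma 1 (Greedy Envelope).** *There is a maximum $G$ of $n$ members of $\mathcal Q$ such that $q(\{q>2G\})\le4\Gamma_n/n$ for all $q\in\mathcal Q$.*

*Proof.* Let $G_0=0$ and $e_j=\sup_q\int(q-G_j)_+$. Choose $q_{j+1}$ attaining at least $e_j/2$, and put $G_{j+1}=\max(G_j,q_{j+1})$. The $e_j$ are nonincreasing, so $G=G_n$ satisfies $\Gamma_n\ge\int G\ge ne_n/2$. On $\{q>2G\}$ we have $q\le2(q-G)$. This set therefore has $q$-mass at most $2e_n\le4\Gamma_n/n$. ∎

For the second lemma, let $P$ be a measure of total mass at most $1$. Consider $N$ i.i.d. trials, each producing at most one point. Suppose that
$$
\hat P(S)=\rho\cdot\#\{\text{points in }S\}
$$
has expectation $P(S)$ for all $S$, where $\rho>0$ is fixed. Part (b) below adapts the argument of Aden-Ali et al. (2024) to rules that may err on their own sample.

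**Lemma 2 (Joint Failures).** *Let $\mathcal S$ be a countable class of VC dimension at most $d$.*

*(a) $\mathbb E\sup_{S\in\mathcal S}|\hat P(S)-P(S)|\le C\sqrt{\rho d}$.*

*(b) If one rule selects $S_1,S_2\in\mathcal S$ from two independent copies of the trials, then*
$$
\mathbb EP(S_1\cap S_2)\le4\,\mathbb E\hat P_1(S_1)+C\rho d .
$$

*Proof.* The expected number of points is at most $1/\rho$. Part (a) follows from symmetrization, (2) and Jensen's inequality.

For (b), fix a measurable set $B$. Let $a_t$ indicate that trial $t$ gives a point in $S\cap B$, and let $a_t'$ be the same indicator for an independent copy. Symmetrization gives
$$
\mathbb E\sup_S\big[P(S\cap B)-2\hat P(S\cap B)\big]\le\rho\,\mathbb E\sup_S\sum_t\Big[\tfrac32\sigma_t(a'_t-a_t)-\tfrac12(a'_t+a_t)\Big].
$$
Condition on both samples. Since $(a'_t-a_t)^2\le a_t'+a_t$ and $\cosh x\le e^{x^2/2}$, the exponential of $4/9$ times the sum has mean at most $1$ for each $S$. The conditional expectation of the supremum is thus at most $9/4$ times the logarithm of the number of traces.

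The two samples have $2P(B)/\rho$ points in $B$ on average. By Jensen's inequality, the display is at most
$$
\tfrac94\rho d\Big[1+\log\Big(1+\frac{2P(B)}{\rho d}\Big)\Big]\le\tfrac92\vartheta P(B)+\tfrac94\rho d\Big(\vartheta+\log\frac1\vartheta\Big)\tag{3}
$$
for every $\vartheta>0$. Here we used $1+\log x\le\vartheta x+\log(1/\vartheta)$.

Now let $\pi(x)=\mathbb P(x\in S_1)$ and $B_j=\{2^{-j-1}<\pi\le2^{-j}\}$ for $j\ge0$. Put
$$
m_j=\mathbb EP(S_1\cap B_j)=\int_{B_j}\pi\,dP\ge2^{-j-1}P(B_j).
$$
With $B=B_j$ and $\vartheta=2^{-j}/18$, the first term on the right of (3) is at most $m_j/2$. Hence
$$
m_j\le4\,\mathbb E\hat P_1(S_1\cap B_j)+C\rho d\,(j+1).
$$
By independence, $\mathbb EP(S_1\cap S_2)=\int\pi^2dP\le\sum_j2^{-j}m_j$, which proves (b). ∎

*Proof of Theorem 3.* For $n<8$, return $0$. The regret is at most $49$, while $\Psi\ge1$.

Let $n\ge8$ and $\Gamma=\Gamma_n$. Since $h\ge n^{-\kappa}$, we have $\varepsilon n\ge1$. So $\varepsilon n\le N\le2\varepsilon n$ and $n/(n-2N)\le1+8\varepsilon$.

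Fix an admissible pair $(f,q)$, and put
$$
w=|f|/q,\quad T=\{q>2G\},\quad U=\sqrt\Lambda,\quad\tau=(d\Gamma/N)^\kappa,\quad b=(\Gamma/n)^{1-1/p}.
$$
Admissibility gives $\int|f|\le1$ and $M:=\int f^2/q\le1$. Markov's inequality gives
$$
\int_{w>\Lambda}|f|w\le\tau,\qquad\int_{w>U}|f|w\le\sqrt\tau,\qquad\int_{w>\Lambda_0}|f|\le b.\tag{4}
$$
For $p=\infty$, the three thresholds equal $1$ and these integrals vanish. Hölder's inequality and Lemma 1 give $\int_T|f|\le4b$.

Since $\Lambda\le\Lambda_0$, we may split $\{f\neq0\}$ into
$$
E_1=\{0<|f|\le2\Lambda G\},\quad E_2=\{2\Lambda G<|f|\le2\Lambda_0G\},\quad E_3=\{|f|>2\Lambda_0G\}.
$$

**The set $E_1$.** Let $P(S)=\int_{S\cap E_1}|f|$. The kept points of each pilot fit the setting of Lemma 2 with $\rho=2\Lambda(\int G)/N$. Since $\tau=\Lambda^2d\Gamma/N$, we have $\rho d\le2\tau/\Lambda$.

Let $w_i=|f|/\hat q_i$, let $\bar w$ be the harmonic mean of $w_1$ and $w_2$, and let $W=2\Lambda\Gamma/\varepsilon$. Because $r\ge\varepsilon G/\Gamma$, we have $(1-\varepsilon)|f|/r\le\bar w\wedge W$ on $E_1$. We claim that
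$$
\bar w\wedge W\le\frac{(w_1\wedge3U)+(w_2\wedge3U)}2+2\big((w_1\wedge w_2\wedge W)-U\big)_+ .\tag{5}
$$
Assume $w_1\le w_2$. If $w_2\le3U$, then (5) holds because the harmonic mean is at most the arithmetic mean. Otherwise put $y=w_1\wedge W$. The left side is at most $2y$, and the right side is at least
$$
(y\wedge U)/2+3U/2+2(y-U)_+\ge2y.
$$

For each $u>0$, the sets $S_i(u)=\{x\in E_1:|f(x)|>u\hat q_i(x)\}$ belong to a countable class of VC dimension at most $d$. Integrate (5) against $P$, write each term as an integral over $u$, and apply Lemma 2:
$$
\begin{aligned}
(1-\varepsilon)\,\mathbb E\int_{E_1}\frac{f^2}r
&\le\int_0^{3U}\mathbb EP(S_1(u))\,du+2\int_U^{\max(U,W)}\mathbb EP(S_1(u)\cap S_2(u))\,du\\
&\le\mathbb E\int\phi(w_1)\,d\hat P_1+C\big(U\sqrt{\rho d}+W\rho d\big).
\end{aligned}
$$
Here $U\sqrt{\rho d}\le\sqrt{2\tau}$ and $W\rho d\le4\Gamma\tau/\varepsilon$. The choice of $\hat q_1$, separability and (4) give
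$$
\mathbb E\int\phi(w_1)\,d\hat P_1\le\int\phi(w)\,dP+\rho\Lambda\le M+8\sqrt\tau+2\tau .
$$
Using $\sqrt\tau\le\varepsilon+\tau/\varepsilon$, we obtain
$$
\mathbb E\int_{E_1}f^2/r\le M+C(\varepsilon+\Gamma\tau/\varepsilon).\tag{6}
$$

**The set $E_2$.** On $E_2\setminus T$ we have $G\ge q/2$ and $w>\Lambda$. On $E_2\cap T$ we use $|f|/G\le2\Lambda_0$. Since $\Lambda_0b=(\Gamma/n)^\kappa\le\tau$,
$$
\int_{E_2}\frac{f^2}r\le\frac\Gamma\varepsilon\int_{E_2}\frac{f^2}G\le\frac\Gamma\varepsilon(2\tau+8\Lambda_0b)\le\frac{10\,\Gamma\tau}\varepsilon.\tag{7}
$$

**The set $E_3$.** On $E_3\setminus T$ we have $w>\Lambda_0$, so $\int_{E_3}|f|\le5b$. Given the pilots, the averaged terms are i.i.d. with mean $\mu'=\int_{E_1\cup E_2}f$. Thus $|\mu'-\mu|\le5b$ and $\mu'^2\ge\mu^2-10b$. Note also that $b\le\tau$ and $nb^2\le\Gamma\tau$.

Combining these facts with (6) and (7),
$$
nL_n\le(1+8\varepsilon)\Big(\mathbb E\int_{E_1\cup E_2}\frac{f^2}r-\mu'^2\Big)+25nb^2\le V(f,q)+C\Big(\varepsilon+\frac{\Gamma\tau}\varepsilon\Big).
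$$
Finally, $\Gamma\tau/\varepsilon\le h\varepsilon^{-1-\kappa}$. The right side equals $\varepsilon$ when $\varepsilon=h^{1/(2+\kappa)}$, and is at most $64h$ when $\varepsilon=1/8$. ∎

### A.2 The Lower Bounds

As in Bakhvalov (1959), we bound the worst case from below by an average over integrands.

*Proof of Theorem 2(a).* Take $q_1,\dots,q_n\in\mathcal Q$, and put $\Gamma'=\int\max_iq_i$ and $\delta=\Gamma'/(3n)$. Partition $\mathcal X$ into sets $A_i$ on which $q_i$ is maximal, so that $\sum_iq_i(A_i)=\Gamma'$. By non-atomicity, $A_i$ contains $\lfloor q_i(A_i)/\delta\rfloor$ disjoint cells of $q_i$-mass $\delta$. This gives at least $2n$ cells.

Run a procedure on the zero integrand. Some cell $H\subseteq A_i$ is never queried with probability at least $1/2$. The pair formed by $f=\delta^{-1/p}q_i\mathbb I_H$ and $q_i$ is admissible, with $\mu^2=\delta^{1+\kappa}$ and $V(f,q_i)\le\delta^\kappa$.

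When $H$ is not queried, the outputs for $0$ and $f$ coincide. The average of the two MSEs is therefore at least $\mu^2/8$. The average of the two regrets is at least
$$
n^2\delta^{1+\kappa}/8-n\delta^\kappa/2=n\delta^\kappa(\Gamma'/24-1/2).
$$
Let $\Gamma'\to\Gamma_n\ge24$ and use $3^{-\kappa}\ge1/3$. ∎

The remaining lower bounds share one construction. Take a set $A\subset\mathbb R$ of length $1-g$, where $0<g\le1/2$. Outside $A$, take $k$ groups of $m$ cells, all disjoint and of equal length. Given $\beta\ge0$, draw $f$ as follows.

- Draw $\theta$ uniformly from $[0,1]$. Split $A$ into $J$ equal parts, and draw independent Bernoulli$(\theta)$ bits $\xi_1,\dots,\xi_J$. On part $j$, set $f=\xi_j/(2(1-g))$.
- Independently in each group $i$, mark a uniformly random cell and draw a fair bit $\zeta_i$. On that cell, let $f$ be the constant with integral $\beta\zeta_i$.
- Set $f=0$ elsewhere.

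Then $\mu=\bar\xi/2+\beta\sum_i\zeta_i$, where $\bar\xi$ is the average of the $\xi_j$. Let $D$ be the number of queries outside $A$, and let $Y$ be the number of marked cells never queried. Put $v=\theta(1-\theta)$. Then $v\le1/4$ and $\mathbb E\,\bar\xi(1-\bar\xi)\le\mathbb Ev=1/6$.

**Lemma 3 (Cost of Searching).** *Uniformly over procedures, as $J\to\infty$ with the other parameters fixed,*
$$
n^2\,\mathbb E(\hat\mu-\mu)^2\ge\frac{n-2}{24}+\frac{\mathbb E[vD]}4+\frac{n^2\beta^2\,\mathbb EY}4-o(1).\tag{8}
$$
*Moreover, for every $J$,*
$$
\mathbb E[\,Y+4D/m\mid\theta\,]\ge k.\tag{9}
$$

*Proof.* Condition on the seed, the observations and the positions of the marks. The $Y$ unobserved bits $\zeta_i$ remain fair and independent of each other and of $\theta$.

If $s\le n-D$ distinct parts of $A$ were queried, then $\theta$ has a Beta distribution whose parameters sum to $s+2$. Its variance equals the conditional mean of $v$ divided by $s+2$. So any estimate of $\mu_\infty=\theta/2+\beta\sum_i\zeta_i$ has MSE at least
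$$
\frac14\,\mathbb E\frac v{n-D+2}+\frac{\beta^2}4\,\mathbb EY .
$$
Now use $n^2/x\ge2n-x$ for $x>0$, and $\|\mu-\mu_\infty\|_2\le J^{-1/2}$. This proves (8).

For (9), reveal after each query whether its cell is marked. An undiscovered mark is then uniform over the unqueried cells of its group. While fewer than $m/2$ cells of that group have been queried, a query finds the mark with conditional probability at most $2/m$. Given $\theta$, such queries find at most $2\,\mathbb E[D\mid\theta]/m$ marks on average. Every other discovered mark lies in a group that received at least $m/2$ queries, and there are at most $2D/m$ such groups. ∎

*Proof of Theorem 2(b).* Let $k=d-1$, and let $m\ge\Gamma$ be an integer chosen below. Put $\delta=\Gamma/m$ and $g=\delta/2$, and give each cell length $g/k$. Let $\mathcal Q$ consist of the indicators of all sets formed by $A$ and one cell from each group. These are densities, and $\Gamma_n\le1+mg\le\Gamma$.

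The dimension is at most $k+1$. Indeed, to realize the empty trace, all points of a shattered set must lie over the support of one member. That support has $k+1$ pieces. Two points over the same piece cannot be shattered, since every member is constant on it.

Give $f$ the height $\zeta_i\delta^{-1/p}$ on the $i$th marked cell, so that $\beta=\delta^{1-1/p}/(2k)$. Let $q$ be the member containing the marked cells. On $A$ the weights are at most $1$, and $\int_Af\le1/2$. For $p<\infty$, the marked cells add at most $g/\delta=1/2$ to the $p$th moment. For $p=\infty$, their weights are at most $1$. So $(f,q)$ is admissible, and
$$
\mathbb EV(f,q)\le\mathbb E\Big[\frac{\bar\xi}{4(1-g)}-\frac{\bar\xi^2}4\Big]+\frac{\delta^\kappa}2\le\frac1{24}+\delta^\kappa .
$$
By (8), the worst-case regret of any procedure is at least
$$
\frac{\mathbb E[vD]}4+\frac{n^2\beta^2\,\mathbb EY}4-n\delta^\kappa-\frac1{12}-o(1).\tag{10}
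$$
Write $\eta=km/n$ and $h'=\Gamma(k\Gamma/n)^\kappa\ge h/2$. Then
$$
\Gamma\delta^\kappa=h'\eta^{-\kappa},\qquad n^2\beta^2k=\frac n4\,h'\eta^{-1-\kappa}.
$$

**Case $h'\le1$.** Let $\eta_0=h'^{1/(2+\kappa)}$ and $m=\lceil\eta_0n/k\rceil$. Since $(k\Gamma/(\eta_0n))^\kappa=\eta_0^2/\Gamma\le1$, we have $\eta_0n\ge k\Gamma$. Hence $m\ge\Gamma$ and $\eta_0\le\eta\le2\eta_0$.

Both $km/16$ and $n^2\beta^2k$ are then at least $n\eta_0/16$. By $v\le1/4$ and (9), the first two terms of (10) sum to at least
$$
\frac{n\eta_0}{16k}\,\mathbb E\big[v\,(4D/m+Y)\big]\ge\frac{n\eta_0}{96}.
$$
Each of $n\delta^\kappa$ and $1/12$ is at most $n\eta_0/\Gamma$. Letting $J\to\infty$ gives $R_n\ge n\eta_0/200$.

**Case $h'>1$.** Let $m=\lceil8n/k\rceil\ge\Gamma$, so that $8\le\eta\le9$. Since $D\le n$, (9) gives $\mathbb EY\ge k/2$. Using $\Gamma\ge1000$ and $n\ge2000$ in (10),
$$
R_n\ge\frac{nh'}9\Big(\frac1{288}-\frac1\Gamma\Big)-\frac1{12}\ge\frac{nh'}{5000}.
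$$
In both cases $R_n\ge c\,n\max\{h'^{1/(2+\kappa)},h'\}\ge c\,\Psi(n,d,\Gamma)$. ∎

## B Proofs for Section 5

*Proof of the upper bound in Theorem 4.* The barrier keeps $\alpha_t$ in the interior of the simplex. So $r_t>0$ wherever $f\ne0$, and the estimate is unbiased.

Let the comparator be $q=\sum_k\alpha^*_kq_k$. Put
$$
\gamma=\min\{1/2,K/\sqrt n\},\qquad u_k=(1-\gamma)\alpha_k^*+\gamma/K,\qquad q_u=\sum_ku_kq_k.
$$
Then $|f|\le2q_u$ almost everywhere, $\int f^2/q_u\le\int f^2/q+2\gamma$, and $\psi(u)\le288K^2/\gamma$.

Let $D_\psi$ be the Bregman divergence of $\psi$, and define
$$
\Phi_t=\max_\alpha\Big\{\Big\langle\alpha,\sum_{s\le t}z_s\Big\rangle-\psi(\alpha)\Big\},\qquad
\Delta_t=\max_\alpha\big\{\langle\alpha-\alpha_t,z_t\rangle-D_\psi(\alpha,\alpha_t)\big\}.
$$
First-order optimality of $\alpha_t$ gives $\Phi_t-\Phi_{t-1}=\langle\alpha_t,z_t\rangle+\Delta_t$. Since $\Phi_0\le\sqrt n\log K$,
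$$
\sum_t\big(\langle u-\alpha_t,z_t\rangle-\Delta_t\big)\le288K^2/\gamma+\sqrt n\log K.\tag{11}
$$

We now bound $\Delta_t$ one coordinate at a time, dropping the index $t$. Since $\ell_k\le1/\alpha_k$, we have $0\le z_k\le144/\alpha_k^2$. Consider moving coordinate $k$ from $\alpha_k$ to $x$.

- If $x\le\alpha_k$, its contribution is nonpositive.
- If $x\ge2\alpha_k$, the divergence is at least $288(x-\alpha_k)^2/(\alpha_k^2x)\ge(x-\alpha_k)z_k$. The contribution is again nonpositive.
- On $[\alpha_k,2\alpha_k]$, the second derivative of the regularizer is at least $72/\alpha_k^3+\sqrt n/(2\alpha_k)$.

Maximizing the resulting quadratic gives
$$
\Delta\le\sum_k\min\{\alpha_kz_k,\ \alpha_kz_k^2/\sqrt n\}.\tag{12}
$$

Let $a=\langle u,\ell\rangle$, so that $a>0$ and $a\ge w/2$ almost surely. Note that $\langle\alpha,\ell\rangle=1$ and $\langle\alpha,z\rangle\le w^2$. We claim that
$$
w^2-w^2/a\le\langle u-\alpha,z\rangle-\Delta+\frac{144^2}{\sqrt n}\sum_k\ell_k.\tag{13}
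$$
If $w\le12$, then $z=w^2\ell$ and $\langle u-\alpha,z\rangle=w^2(a-1)\ge w^2(1-1/a)$. The second bound in (12), together with $\alpha_k\ell_k\le1$, gives (13).

If $w>12$, the indices with $\ell_k\ge a/2$ contribute at least $a/2$ to $\langle u,\ell\rangle$. Hence
$$
\langle u,z\rangle\ge(a/2)\min\{w^2,72a\}\ge3w^2.
$$
The first bound in (12) gives $\Delta\le w^2$, so (13) holds again.

Given the past, $w_t^2-w_t^2/a_t$ has mean $\int f^2/r_t-\int f^2/q_u$, and each $\ell_{t,k}$ has mean $1$. By (1), (11) and (13), the regret is at most
$$
2\gamma n+288K^2/\gamma+\sqrt n\log K+144^2K\sqrt n\le C(K\sqrt n+K^2).\qquad∎
$$

*Proof of the lower bound in Theorem 4.* If $K>\sqrt n\ge100$, take $K$ densities with disjoint supports. Then $\Gamma_n=K$, and Theorem 2(a) gives $R_n\ge K^2/144$, which suffices.

Let $K\le\sqrt n$ and $s=\lfloor\sqrt n/10\rfloor\ge10$. Use the construction of Lemma 3 with $g=1/2$ and one group of $m=(K-1)s$ cells, each of length $1/(2s)$. Arrange the cells into blocks $B_1,\dots,B_{K-1}$ of $s$ cells each. The proposals are $q_j=\mathbb I_{A\cup B_j}$ for $j<K$, and $q_K=2\,\mathbb I_A$. Fix a procedure with worst-case regret $R$.

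First take $\beta=0$, and write $\mathbb E_0$ for the expectation. The pair $(f,q_K)$ is admissible and $\mathbb E_0V(f,q_K)\le1/24$. By (8),
$$
R\ge\mathbb E_0[vD]/4-1/12-o(1).
$$

Next take $\beta=1/(2s)$. Then $(f,q_j)$ is admissible for the block $B_j$ containing the mark, and $V(f,q_j)\le1$. The runs for the two values of $\beta$ coincide until the marked cell is queried, and the first run is independent of the mark. Hence
$$
\mathbb EY/4\ge\mathbb E[vY]\ge1/6-\mathbb E_0[vD]/m,
$$
and (8) gives
$$
R\ge\frac{n^2}{4s^2}\Big(\frac16-\frac{\mathbb E_0[vD]}m\Big)-n-o(1).
$$

Use the first bound when $\mathbb E_0[vD]\ge m/12$ and the second otherwise. Letting $J\to\infty$ gives
$$
R\ge\min\{(m-4)/48,\ n\}\ge cK\sqrt n .
$$
Since $K^2\le K\sqrt n$ in this case, the proof is complete. ∎
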